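\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{ques}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}

\newcommand{\Prob}{\mathbb P}
\newcommand{\cG}{\mathcal G}
\newcommand{\eps}{\varepsilon}

\title[Graphings without 2-arc-connected orientations]{Highly Connected Graphings without Measurable 2-Arc-Connected Orientations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A basic consequence of the integrality of submodular flows is the theorem of Nash-Williams that every finite $2k$-edge-connected graph has a $k$-arc-connected orientation. Yu, Zhang and Zhou recently developed submodular flows on standard Borel spaces, obtained a fractional orientation theorem, and asked about integral orientations. We show that for $k\ge2$ the theorem of Nash-Williams has no measurable version, whatever finite edge-connectivity is assumed.

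The examples are the Bernoulli graphings of the regular tessellations of the oriented hyperbolic plane by $p$-gons with vertex degree $q\ge4$. They are planar, one-ended and $q$-edge-connected. For fixed $q$ and $p\to\infty$, the out-degree distribution of every strongly connected measurable orientation tends to the Eulerian distribution. If $p\ge15\,q!\log q$, every such orientation has vertices of out-degree one, whereas for $5\le p\le q!/(9q^2)$ a measurable $2$-arc-connected orientation exists. On suitable Cayley graphs of free groups, finite cuts alone cause the failure, and the integrality gap for measurable directed cut covers is unbounded.
\end{abstract}

\maketitle

\section{Introduction}

Orientation theorems are among the best-known applications of submodular flows. Robbins \cite{Rob39} proved that every finite $2$-edge-connected graph has a strongly connected orientation. Nash-Williams \cite{NW60} proved that every finite $2k$-edge-connected graph has a \emph{$k$-arc-connected} orientation, in which at least $k$ arcs enter each nonempty proper set of vertices. The fractional version of this statement is trivial, since one can direct half of each edge each way. The integrality theorem of Edmonds and Giles \cite{EG77} then supplies an actual orientation; see \cite{Fra96}. For infinite graphs, Thomassen \cite{Tho16} showed that edge-connectivity $8k$ suffices, and Assem, Mahmoud and Miraftab \cite{AMM26} recently reached $2k$.

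Building on Lov\'asz's measurable flows \cite{Lov21}, Yu, Zhang and Zhou \cite{YZZ26} carried the existence and duality theorems for submodular flows over to a standard Borel space $J$. Let $\Lambda$ be a finite symmetric measure on $J\times J$ that vanishes on the diagonal, and write $\mu^*$ for the transpose of a measure $\mu$. Their Proposition~5.5 determines when there is a fractional orientation, that is, a measure $\mu\ge0$ with $\mu+\mu^*=\Lambda$, such that
\[
\mu(X^c\times X)\ge h(X)\qquad\text{for all Borel }X\subseteq J.
\]
Here $h$ is continuous and supermodular, with $h(\emptyset)=h(J)=0$. Their Question~5.6 asks when $\mu$ can be integral, meaning $\mu\wedge\mu^*=0$.

For bounded $h$ the answer is ``always'', for a simple reason (Proposition~\ref{prop:super}). Such a demand satisfies $h(X)+h(X^c)\le0$, so it never asks for arcs in both directions across a cut. The demand in the theorem of Nash-Williams does ask for this. On a graphing it is imposed on the subsets of each component, and the fractional orientation $\Lambda/2$ meets it whenever the components are $2k$-edge-connected. For $k=1$ an integral solution exists as well (Proposition~\ref{prop:robbins}). The purpose of this paper is to show that integrality stops there.

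Our main examples are the graphs $G_{p,q}$ of the regular hyperbolic tessellations by $p$-gons with $q$ faces at each vertex, where $p\ge5$ and $q\ge4$. They are planar, one-ended and $q$-edge-connected. Let $\cG_{p,q}$ be the Bernoulli graphing of $G_{p,q}$ with respect to its orientation-preserving symmetries. Let $A(n,j)$ be the Eulerian number counting the permutations of $n$ elements with $j$ ascents, and put
\[
\eps_j:=\frac{A(q-1,j-1)}{(q-1)!}\quad(1\le j\le q-1),\qquad \eps_0=\eps_q:=0.
\]
We prove in Theorem~\ref{thm:euler} that for \emph{every} strongly connected measurable orientation of $\cG_{p,q}$, the out-degree of a random vertex has law within
\[
3\sqrt{q\log p/p}
\]
of $(\eps_j)$ in total variation. Thus, when the faces are long, strong connectivity alone nearly determines the degree statistics.

Since $\eps_1>0$, this forces vertices of out-degree one for large $p$. For each $2\le k\le q/2$, Theorem~\ref{thm:threshold} locates the face length at which measurable $k$-arc-connected orientations cease to exist, up to a factor $O(q^2\log q)$. For $k=2$, such an orientation
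\[
\text{exists if }\ 5\le p\le \frac{q!}{9q^2},\qquad\text{and does not exist if }\ p\ge15\,q!\log q .
\]
Within this family, the edge-connectivity needed for $k=2$ is therefore $(1+o(1))\log p/\log\log p$.

Strong connectivity involves infinite cuts, and one might hope for a positive result about finite cuts only. Theorem~\ref{thm:finite} excludes this. For each $m\ge2$ it gives an $(m+1)$-edge-connected Cayley graph of a free group such that every measurable orientation of its Bernoulli graphing has cuts of size $m+1$ with at most one arc in one of the two directions. The same example has integrality gap at least $m/2$ for directed cut covers, another classical application of submodular flows.

The closest earlier examples that we know concern exact degree constraints. Bencs, Hru\v{s}kov\'a and T\'oth \cite{BHT21a} and Kun \cite{Kun21} constructed graphings of even degree without measurable balanced orientations; see also \cite{KT25}. That obstruction disappears with one unit of slack: every regular graphing has a measurable orientation whose out-degrees are within one of half the degree \cite[Theorem~1.25]{BBW26}. For even $q$, the graphing $\cG_{p,q}$ even has a balanced measurable orientation \cite{BHT21b}. Our obstruction is that degree bounds and strong connectivity cannot be achieved together, however much slack is allowed.

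The method has two sources. The counting behind Lemma~\ref{lem:entropy} goes back to Bollob\'as \cite{Bol81}, and was turned into entropy inequalities by Bowen \cite{Bow10} and others; see Backhausz, Gerencs\'er and Harangi \cite{BGH19}. Our use of it is a measurable and planar-dual relative of the ordering argument of Ne\v{s}et\v{r}il and R\"odl \cite{NR78}, which gives graphs of large girth that are not Hasse diagrams, and of its quantitative form in \cite{AKL14}. Here the graph is prescribed, and a free subgroup of its symmetry group takes the place of their sparse random hypergraph.

Section~\ref{sec:pre} contains the definitions, the two positive observations and the entropy inequality. Section~\ref{sec:tess} treats the tessellations, and Section~\ref{sec:finite} treats finite cuts and directed cut covers.

\section{Preliminaries}\label{sec:pre}

Logarithms are natural, and $[n]:=\{1,\dots,n\}$.

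\subsection{Graphings and factors of iid}

\begin{defi}[Graphings and orientations]
A \emph{graphing} is a bounded-degree Borel graph on a standard probability space $(J,\lambda)$ whose edge measure
\[
\Lambda(A\times B):=\int_A|N(x)\cap B|\,\mathrm d\lambda(x)
\]
is symmetric. A \emph{measurable orientation} is a Borel set $\Omega$ containing exactly one of $(x,y)$ and $(y,x)$ for each edge $xy$. Up to null sets, these correspond to the integral orientations $\mu=\Lambda|_\Omega$ of the introduction. Connectivity properties of a graphing, or of an orientation of it, are required to hold on almost every component of the graphing. A digraph is \emph{strongly connected} if it is $1$-arc-connected, or equivalently, if each vertex can be reached from each other vertex by a finite directed path.
\end{defi}

\begin{defi}[Factors of iid and Bernoulli graphings]
Let $\Gamma$ be a countable group, let $Z=(Z_g)_{g\in\Gamma}$ be independent uniform labels in $[0,1]$, and put $(\gamma Z)_g:=Z_{\gamma^{-1}g}$. A random function on a countable $\Gamma$-set is a \emph{factor of iid} if it is a measurable $\Gamma$-equivariant function of $Z$.

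Suppose that $\Gamma$ acts vertex-transitively, with finite stabilizers, on a connected locally finite graph $G$ with root $o$. The \emph{Bernoulli graphing} has as vertices the injective labelings modulo the stabilizer of $o$. It joins $[Z]$ to $[\gamma^{-1}Z]$ whenever $\gamma o$ is adjacent to $o$.
\end{defi}

The map $\gamma o\mapsto[\gamma^{-1}Z]$ is an isomorphism from $G$ onto the component of $[Z]$. It identifies measurable orientations of the Bernoulli graphing with factor of iid orientations of $G$, and we work with the latter.

A uniform label can be split into countably many independent ones. Adding labels modulo $1$ over the cosets of a finite stabilizer gives independent uniform labels on the corresponding orbit. We may therefore use additional independent labels on the vertices or faces of a tessellation.

We need the following form of the algorithmic local lemma.

\begin{thm}[{\cite[Theorem~1.2]{MT10}}]\label{thm:MT}
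Consider finitely many independent random variables and finitely many events, each determined by some of the variables. Suppose that each event has probability at most $P$ and shares variables with at most $\Delta\ge1$ others, where $eP(\Delta+1)\le1$. Sample the variables. As long as some event holds, choose one that holds, by any rule, and resample its variables. Then each event is chosen at most $1/\Delta$ times in expectation.
\end{thm}

\subsection{Two cases with integral solutions}

As in \cite{YZZ26}, a set function $h$ is \emph{continuous} if $h(X_n)\to h(X)$ whenever $\mathbf 1_{X_n}\to\mathbf 1_X$ pointwise.

\begin{prop}\label{prop:super}
Let $J$ be a standard Borel space and $\Lambda$ a finite symmetric measure on $J\times J$ that vanishes on the diagonal. Let $h$ be a bounded continuous supermodular function on the Borel sets, with $h(\emptyset)=h(J)=0$ and $h(X)\le\Lambda(X\times X^c)$ for all $X$. Then there is an integral orientation $\mu$ of $\Lambda$ with $\mu(X^c\times X)\ge h(X)$ for all $X$.
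\end{prop}

\begin{proof}
By \cite[Theorem~3.6]{YZZ26}, if $\varphi$ is bounded, continuous and submodular, $\varphi(\emptyset)=\varphi(J)=0$, and $\varphi(X)\ge-\Lambda(X^c\times X)$ for all $X$, then some measure $0\le\theta\le\Lambda$ satisfies $\theta(X\times X^c)-\theta(X^c\times X)\le\varphi(X)$ for all $X$. Taking $\varphi=-h$ gives $(\theta-\theta^*)(X^c\times X)\ge h(X)$.

Let $\rho=\mathrm d\theta/\mathrm d\Lambda$, with values in $[0,1]$. Let $\Omega$ consist of the pairs with $\rho(x,y)>\rho(y,x)$, breaking ties by a Borel linear order. Then $\mu:=\Lambda|_\Omega$ is an integral orientation and $\mu\ge\theta-\theta^*$.
\end{proof}

The next proof is the usual ear argument, run in parallel.

\begin{prop}\label{prop:robbins}
A locally finite Borel graph in which every edge lies on a cycle has a Borel orientation that is strongly connected on each component.
\end{prop}

\begin{proof}
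The finite subsets of the components have a Borel coloring with countably many colors in which distinct intersecting sets get different colors \cite[Lemma~7.3]{KM04}. Hence the cycles can be partitioned into Borel families $\mathcal C_1,\mathcal C_2,\dots$, each consisting of disjoint cycles. Choose a direction of traversal for each cycle in a Borel way. Orient each edge along the cycle of least index that contains it.

We show by induction on $n$ that each $C\in\mathcal C_n$ lies in one strong component. An edge of $C$ either follows the direction of $C$, or lies on an earlier cycle, in which case its ends are mutually reachable. So one can travel all the way around $C$. It follows that the ends of every edge are mutually reachable.
\end{proof}

\subsection{An entropy inequality}

For distributions on a finite set, let $H$ denote entropy and $D(\cdot\|\cdot)$ relative entropy. For every event $E$, Jensen's and Pinsker's inequalities give, respectively,
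\begin{align}
D(\nu\|\rho)&\ge-\log(1-\rho(E))\ge\rho(E)\qquad\text{if }\nu(E)=0,\label{eq:zero}\\
D(\nu\|\rho)&\ge2\big(\nu(E)-\rho(E)\big)^2.\label{eq:pinsker}
\end{align}

\begin{lem}\label{lem:entropy}
Let $(\xi(g))_{g\in\Gamma}$ be a factor of iid with finitely many values, and let $\pi$ be the law of $\xi(1)$. Let $g_{i,j}\in\Gamma$, for $i\in[d]$ and $0\le j<m$, be such that the $d(m-1)$ elements $s_{i,j}:=g_{i,0}^{-1}g_{i,j}$ with $j\ge1$ freely generate a free group. If $\nu_i$ is the law of $(\xi(g_{i,0}),\dots,\xi(g_{i,m-1}))$, then
\[
\sum_{i=1}^dD(\nu_i\|\pi^{\otimes m})\le H(\pi).
\]
\end{lem}

\begin{proof}
By invariance, $\nu_i$ is the law of $(\xi(s_{i,j}))_{0\le j<m}$, where $s_{i,0}=1$, and all its marginals equal $\pi$. So we must prove
\begin{equation}\label{eq:f}
H(\pi)-\sum_{i=1}^d\big(mH(\pi)-H(\nu_i)\big)\ge0.
\end{equation}
Let $F$ be the group generated by the $s_{i,j}$, and let $R$ represent the cosets $Fg$. The variables $Y_x:=(Z_{xr})_{r\in R}$, $x\in F$, are iid. There is a measurable $\phi$ with $\xi(x)=\phi((Y_{xy})_{y\in F})$ for $x\in F$. We can approximate $\phi$ in probability by functions of finitely many coordinates, and the left side of \eqref{eq:f} is continuous. Hence we may assume that $\phi$ depends only on the coordinates in a finite set $B\subseteq F$.

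Let the generators $s_{i,j}$ act on $[n]$ from the right by independent uniform permutations. Give the points $a\in[n]$ independent labels $Y_a$ with the same law as above, and put $\chi(a):=\phi((Y_{ay})_{y\in B})$. For a fixed finite $B'\subseteq F$ and independent uniform $a,a'\in[n]$, the points $ay$ and $a'y$, $y\in B'$, are all distinct with probability tending to one. By the second moment method, the empirical law of $(\chi(as_{i,j}))_j$ over $a\in[n]$ converges in probability to $\nu_i$, for every $i$.

Now we count colorings. The number of sequences of length $n$ with a given attainable empirical law $\rho$ is
\[
M(\rho)=\exp\big(nH(\rho)+O(\log n)\big).
\]
Fix empirical laws $\hat\pi,\hat\nu_1,\dots,\hat\nu_d$ such that all marginals of each $\hat\nu_i$ equal $\hat\pi$. For a fixed coloring $\chi$ with empirical law $\hat\pi$, the sequences $a\mapsto\chi(as_{i,j})$, $j\ge1$, are independent and uniform among the $M(\hat\pi)$ sequences with that law. By symmetry, $\chi$ can be completed to an $m$-tuple of sequences with joint law $\hat\nu_i$ in $M(\hat\nu_i)/M(\hat\pi)$ ways. So the expected number of colorings with all the prescribed laws is
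\[
M(\hat\pi)\prod_{i=1}^d\frac{M(\hat\nu_i)}{M(\hat\pi)^m}
=\exp\Big(n\Big[H(\hat\pi)-\sum_{i=1}^d\big(mH(\hat\pi)-H(\hat\nu_i)\big)\Big]+O(\log n)\Big).
\]
There are only polynomially many choices of empirical laws. If \eqref{eq:f} failed, then with probability tending to one no coloring would have empirical laws in some fixed neighborhood of $(\nu_1,\dots,\nu_d)$. This contradicts the previous paragraph.
\end{proof}

\section{Hyperbolic tessellations: out-degrees and connectivity}\label{sec:tess}

Throughout this section, $p\ge5$ and $q\ge4$, and $\Gamma$ is the group of orientation-preserving symmetries of the tessellation. It has finite vertex and face stabilizers, and it is transitive on pairs consisting of a face and one of its vertices. Fix a vertex $o$, and let $f_0,\dots,f_{q-1}$ be the faces around $o$ in counterclockwise order.

The graph $G_{p,q}$ is planar and triangle-free, so the number $e(Y)$ of edges spanned by a nonempty finite set $Y$ of vertices satisfies
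\begin{equation}\label{eq:sparse}
e(Y)\le2(|Y|-1).
\end{equation}
The graph is also one-ended, so every finite cut has a finite side $Y$. That cut has $q|Y|-2e(Y)\ge q$ edges. Thus $G_{p,q}$ is $q$-edge-connected.

\subsection{Colors around a vertex}

We first show that when $p$ is large, a factor of iid coloring of the faces with few colors looks independent around a vertex. To apply Lemma~\ref{lem:entropy}, we describe the same $q$ faces in many freely independent ways.

\begin{lem}\label{lem:free}
Let $f$ be a face and $d:=\lfloor p/(3q)\rfloor$. There are $g_{i,j}\in\Gamma$, for $i\in[d]$ and $0\le j<q$, such that $g_{i,j}f=f_j$ and the elements $g_{i,0}^{-1}g_{i,j}$ with $j\ge1$ freely generate a free group.
\end{lem}

\begin{proof}
Choose $dq$ vertices $x_{i,j}$ of $f$, any two at distance at least $3$ along its boundary cycle. Let $g_{i,j}$ send $f$ to $f_j$ and $x_{i,j}$ to $o$.

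Let $\Theta$ be the multigraph with vertices $*,1,\dots,d$ and with $q$ parallel edges $(i,j)$ between $*$ and $i$. Define a homomorphism $\pi_1(\Theta,*)\to\Gamma$ by sending the loop that leaves along $(i,j)$ and returns along $(i,k)$ to $g_{i,j}^{-1}g_{i,k}$. The loops with $j=0$ and $k\ge1$ form a free basis, so it suffices to prove injectivity. A nontrivial element is represented by a non-backtracking walk, and its image is
\[
\gamma=\prod_{r=1}^ng_{i_r,j_r}^{-1}g_{i_r,k_r},\qquad n\ge1,\quad j_r\ne k_r,\quad(i_r,k_r)\ne(i_{r+1},j_{r+1}).
\]
Let $\gamma_r$ be the product of the first $r$ factors, and put
\[
h_r:=\gamma_{r-1}g_{i_r,j_r}^{-1}=\gamma_rg_{i_r,k_r}^{-1},\qquad
v_r:=h_ro=\gamma_{r-1}x_{i_r,j_r}=\gamma_rx_{i_r,k_r}.
\]
Then $\gamma_{r-1}f=h_rf_{j_r}$ and $\gamma_rf=h_rf_{k_r}$ are distinct faces at $v_r$. For $r<n$, the vertices $v_r$ and $v_{r+1}$ are at distance at least $3$ along the boundary of $\gamma_rf$.

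Consider the plane graph that joins the center of each face to the vertices of that face. Its regions are quadrilaterals, and its degrees are $p$ and $q$. The sequence $f,v_1,\gamma_1f,\dots,v_n,\gamma_nf$ is a non-backtracking walk in it. If $\gamma=1$, this walk is closed, and a shortest closed subwalk is a simple cycle, of length $2\ell$ say. For a node $z$ of the disc bounded by this cycle, let $Q(z)$ be the number of quadrilaterals of the disc at $z$. Euler's formula gives
\[
\sum_{z\text{ interior}}(4-Q(z))+\sum_{z\text{ on the cycle}}(2-Q(z))=4.
\]
Interior nodes contribute at most $0$, and nodes on the cycle contribute at most $1$. Each of the $\ell$ face centers on the cycle has $Q(z)\ge3$, unless it is the starting point of the subwalk. So the left side is at most $\ell-(\ell-1)+1=2$, a contradiction.
\end{proof}

\begin{coro}\label{cor:faces}
Let $\chi$ be a factor of iid coloring of the faces with finitely many colors. Let $\pi$ be the law of the color of one face and $\nu$ the law of $(\chi(f_0),\dots,\chi(f_{q-1}))$. Then
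\[
\Big\lfloor\frac p{3q}\Big\rfloor\,D(\nu\|\pi^{\otimes q})\le H(\pi).
\]
\end{coro}

\begin{proof}
Apply Lemma~\ref{lem:entropy} to $\xi(g):=\chi(gf)$ and the elements from Lemma~\ref{lem:free}. Every $\nu_i$ equals $\nu$.
\end{proof}

\subsection{Out-degrees of strongly connected orientations}

\begin{defi}[Induced orientations and cyclic ascents]
A real function $\tau$ on the faces, with different values on adjacent faces, \emph{induces} the orientation in which each arc has the larger value on its left. A \emph{cyclic ascent} of $(y_0,\dots,y_{q-1})$ is an index $j$ modulo $q$ with $y_j<y_{j+1}$. Cyclic descents are defined with the reverse inequality.
\end{defi}

In an induced orientation, the out-degree $\deg^+(o)$ is the number of cyclic ascents of $(\tau(f_j))_j$. A uniformly random ordering of $q$ distinct numbers has $j$ cyclic ascents with probability $\eps_j$. Indeed, after we rotate the largest entry to the last position, the other $q-1$ entries are in uniformly random order and must have $j-1$ ascents.

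\begin{lem}\label{lem:potential}
Every strongly connected factor of iid orientation of $G_{p,q}$ is induced by a factor of iid function $\tau$ on the faces, defined using additional independent labels, such that each $\tau(f)$ is uniform in $[0,1]$.
\end{lem}

\begin{proof}
For each arc, draw a dual arc from the face on its right to the face on its left. Let $a(f)$ be the number of faces from which $f$ can be reached along dual arcs, and $b(f)$ the number that can be reached from $f$. Both counts include $f$ and may be infinite. With $1/\infty=0$, put
\[
\sigma(f):=\frac1{b(f)}-\frac1{a(f)}.
\]
Along a dual arc $f\to f'$ we have $a(f)\le a(f')$ and $b(f)\ge b(f')$. By strong connectivity, the corresponding arc lies on a directed simple cycle, which encloses a finite set $I$ of faces. If the cycle is counterclockwise, then $f'\in I$, $f\notin I$, and no dual arc leaves $I$. Hence $b(f')$ is finite and smaller than $b(f)$. If it is clockwise, then $f\in I$, $f'\notin I$, and no dual arc enters $I$. Hence $a(f)$ is finite and smaller than $a(f')$. In both cases $\sigma(f)<\sigma(f')$, so $\sigma$ induces the orientation.

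The function $\sigma$ is a factor of iid, and all its values have the same distribution function $\Psi$. With additional independent uniform labels $U_f$, put
\[
\tau(f):=(1-U_f)\,\Psi(\sigma(f)-)+U_f\,\Psi(\sigma(f)).
\]
Then $\tau(f)$ is uniform, and almost surely $\sigma(f)=\Psi^{-1}(\tau(f))$, where $\Psi^{-1}$ is the nondecreasing quantile function. Thus $\sigma(f)<\sigma(f')$ implies $\tau(f)<\tau(f')$.
\end{proof}

\begin{thm}[Eulerian Law]\label{thm:euler}
Let $p\ge5$ and $q\ge4$. For every strongly connected measurable orientation of $\cG_{p,q}$ and every $S\subseteq\{0,\dots,q\}$,
\[
\Big|\Prob\big(\deg^+(o)\in S\big)-\sum_{j\in S}\eps_j\Big|\le3\sqrt{\frac{q\log p}{p}}.
\]
\end{thm}

\begin{proof}
Take $\tau$ from Lemma~\ref{lem:potential} and an integer $K\ge q^2$. The coloring $\chi:=\lceil K\tau\rceil$ has the uniform marginal $\pi$ on $[K]$. With $d=\lfloor p/(3q)\rfloor$, Corollary~\ref{cor:faces} gives
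\begin{equation}\label{eq:K}
d\cdot D(\nu\|\pi^{\otimes q})\le\log K.
\end{equation}
Let $E_S\subseteq[K]^q$ consist of the tuples with distinct entries whose number of cyclic ascents lies in $S$. Distinct colors are ordered in the same way as the underlying values of $\tau$. Independent uniform colors are distinct with probability at least $1-q^2/(2K)$, and are then in uniformly random order. Hence
\begin{equation}\label{eq:ES}
\Prob\big(\deg^+(o)\in S\big)\ge\nu(E_S),\qquad
\pi^{\otimes q}(E_S)\ge\Big(1-\frac{q^2}{2K}\Big)\sum_{j\in S}\eps_j.
\end{equation}

If $p<3q$, the claimed bound exceeds $1$. Otherwise $d\ge p/(6q)$, and we take $K=p^2$. By \eqref{eq:pinsker}, \eqref{eq:K} and \eqref{eq:ES},
\[
\sum_{j\in S}\eps_j-\Prob\big(\deg^+(o)\in S\big)\le\frac{q^2}{2p^2}+\sqrt{\frac{6q\log p}p}\le3\sqrt{\frac{q\log p}p}.
\]
Applying this also to the complement of $S$ completes the proof.
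\end{proof}

\subsection{The threshold for $k$-arc-connectivity}

For the existence half of the threshold, we reduce connectivity to a local condition.

\begin{lem}\label{lem:local}
Let $k\ge2$. Suppose that an orientation of $G_{p,q}$ is induced by a function with values in a finite set $[K]$, and that all in-degrees and out-degrees are at least $k$. Then it is $k$-arc-connected.
\end{lem}

\begin{proof}
Let $X$ be a nonempty proper set of vertices that is entered by only finitely many arcs. We first show that its cut is finite. View each edge of the cut as pointing out of $X$, and draw its dual arc from right to left. The boundary of a face leaves $X$ as often as it enters $X$, so every face has equally many incoming and outgoing dual arcs of this kind. Hence each of these dual arcs begins a directed walk of length $K$ consisting of such arcs.

The value strictly increases along each of them, except for the finitely many that correspond to arcs entering $X$. So every such walk contains an exceptional arc. Since the dual graph is locally finite, the cut is finite.

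Thus $X$ or its complement is a finite set $Y$. By \eqref{eq:sparse}, at least $k|Y|-e(Y)\ge k$ arcs enter $Y$, and the same bound holds for the arcs leaving $Y$.
\end{proof}

\begin{thm}[Threshold Theorem]\label{thm:threshold}
Let $p\ge5$ and $2\le k\le q/2$, and put $\beta:=\eps_1+\dots+\eps_{k-1}$.
\begin{enumerate}
\item If $p\ge15q\log q/\beta$, then in every strongly connected measurable orientation of $\cG_{p,q}$, the vertices of out-degree less than $k$ have positive measure. In particular, no measurable orientation is $k$-arc-connected.
\item If $p\le1/(9q\beta)$, then $\cG_{p,q}$ has a measurable $k$-arc-connected orientation.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Nonexistence.} Suppose that a strongly connected factor of iid orientation has $\deg^+(o)\ge k$ almost surely. Use \eqref{eq:K} and \eqref{eq:ES} with $K=q^2$ and $S=[k-1]$. Then $\nu(E_S)=0$ and $\pi^{\otimes q}(E_S)\ge\beta/2$. By \eqref{eq:zero} we get $d\beta/2\le2\log q$, and therefore
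\[
p<3q(d+1)\le\frac{12q\log q}\beta+3q\le\frac{15q\log q}\beta.
\]

\emph{Existence.} We run the Moser--Tardos algorithm as a factor of iid; this is a known technique, see \cite{Ber19}. Fix an integer $K\ge q^2/\beta$, and color the faces independently and uniformly from $[K]$. Call a vertex \emph{bad} if the colors around it are not distinct, or have fewer than $k$ cyclic ascents, or have fewer than $k$ cyclic descents. This has probability at most $3\beta$. Call two vertices \emph{linked} if they share a face. Each vertex is linked to at most $\Delta:=pq-1$ others, and $e\cdot3\beta\cdot pq\le e/3<1$.

A Borel graph of bounded degree has a Borel proper coloring with finitely many colors \cite[Proposition~4.6]{KST99}. So, using independent labels, we can partition the vertices as a factor of iid into finitely many classes, none containing two linked vertices. Process the classes cyclically, one per round. In each round, resample the faces around every bad vertex of the current class. Each face draws its successive colors from its own independent sequence.

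Condition on the partition, and fix a vertex $v$ and an integer $T$. Consider the truncated run which, in round $t\le T$, treats only the vertices within $T-t$ links of $v$. By induction on $t$, before round $t$ the faces at these vertices have the same history in both runs. So $v$ is treated identically in the two runs during the first $T$ rounds. The truncated run is the beginning of an execution of the algorithm in Theorem~\ref{thm:MT} on finitely many events. Letting $T\to\infty$, we see that the expected total number of resamplings at $v$ is at most $1/\Delta$.

Almost surely, then, each face changes color only finitely often. The limit is a factor of iid coloring without bad vertices. It induces a $k$-arc-connected orientation by Lemma~\ref{lem:local}.
\end{proof}

For $k=2$ we have $\beta=1/(q-1)!$. Together with Proposition~\ref{prop:robbins}, this gives the following.

\begin{coro}\label{cor:main}
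Let $q\ge4$ and $p\ge15\,q!\log q$. The planar, one-ended, $q$-edge-connected graphing $\cG_{p,q}$ has strongly connected measurable orientations, and in each of them the vertices of out-degree one have positive measure. Hence no finite edge-connectivity guarantees that a graphing has a measurable $2$-arc-connected orientation.
\end{coro}

\begin{exmp}
The graphing $\cG_{500,4}$ has no measurable orientation that is both balanced and strongly connected. On the other hand, for even $q$ the faces of $G_{p,q}$ have exactly two proper colorings by $\{1,2\}$. By Lemma~\ref{lem:local}, a uniformly chosen one induces an invariant random $(q/2)$-arc-connected orientation. So invariance alone is no obstruction.
\end{exmp}

\section{Finite cuts and directed cut covers}\label{sec:finite}

By \eqref{eq:sparse}, a balanced orientation of $G_{p,q}$ has at least $q/2$ arcs in each direction across every finite cut. We now give examples in which the finite cuts are already an obstruction.

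\begin{defi}[Dicuts and dijoins]
In a connected digraph, a \emph{dicut} is the set of arcs leaving a nonempty proper vertex set that no arc enters. A \emph{dijoin}, or directed cut cover, is a set of arcs that meets every dicut. A \emph{fractional dijoin} is a nonnegative weighting of the arcs that gives every dicut weight at least $1$. On a Cayley digraph, the \emph{size} of a factor of iid set or weighting of arcs is the expected total weight of the arcs leaving the identity.
\end{defi}

In a finite digraph, the minimum sizes of dijoins and of fractional dijoins agree, by the Lucchesi--Younger theorem \cite{LY78}. If every dicut has at least $r$ arcs, there are also $\lfloor r/6\rfloor$ disjoint dijoins \cite{CLR24}.

Fix $m\ge2$, and put $d:=4^m$ and $N:=dm$. Let $\Gamma$ now be the free group with basis $t_1,\dots,t_d,u_0,\dots,u_N$, and let $\mathcal T$ be its Cayley tree. Choose $c\colon[N]\to[d]$ taking each value $m$ times, and put
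\[
w:=u_0\,t_{c(1)}\,u_1\,t_{c(2)}\cdots t_{c(N)}\,u_N.
\]
Let $\vec L_m$ be the Cayley digraph with arcs $(x,xs)$ for
\[
s\in\{w,t_1,\dots,t_d\}\cup\{u_n,u_n^{-2},u_n^{-3},\dots,u_n^{-(m+1)}:0\le n\le N\},
\]
and let $L_m$ be its underlying graph.

Let $a_{i,0},\dots,a_{i,m-1}$ be the prefixes of $w$ that are followed by $t_i$. Deleting the edge $(x,xt_i)$ splits $\mathcal T$ into two parts. Let $C(x,i)$ be the cut of $L_m$ between them. It consists of the arc $(x,xt_i)$ and the $m$ arcs labeled $w$ that start at the points $xa_{i,j}^{-1}$. Since $w$ is a positive word, $C(x,i)$ is a dicut of $\vec L_m$.

\begin{lem}\label{lem:L}
The graph $L_m$ is $(m+1)$-edge-connected, and every dicut of $\vec L_m$ contains at least $m$ arcs labeled $w$.
\end{lem}

\begin{proof}
Every cut contains an edge of $\mathcal T$. So for the first claim it suffices to join the ends of each such edge by $m+1$ edge-disjoint paths. For $(x,xu_n)$, take the edge itself and the two-edge paths through $xu_n^j$, where $2\le j\le m+1$.

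For $(x,xt_i)$, each of the $m$ arcs labeled $w$ in $C(x,i)$ forms a cycle with the path in $\mathcal T$ between its ends. These paths all contain $(x,xt_i)$. They use pairwise different letters just before this edge, and also just after it, so they have no other edge in common. The $m$ cycles and the edge itself give the required paths.

Now suppose that no arc enters the nonempty proper set $X$. Each coset $x\langle u_n\rangle$ is strongly connected, so it lies inside or outside $X$. Hence some arc $(x,xt_i)$ leaves $X$. The $m$ paths above are directed and contain this arc, so they start in $X$ and end outside $X$. The corresponding arcs labeled $w$ therefore leave $X$.
\end{proof}

\begin{thm}[Finite Cut Theorem]\label{thm:finite}
For every $m\ge2$ the following hold.
\begin{enumerate}
\item For every factor of iid orientation of the $(m+1)$-edge-connected graph $L_m$, with positive probability one of the cuts $C(1,i)$, of size $m+1$, has at most one arc in one of its two directions.
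\item The digraph $\vec L_m$, whose dicuts have at least $m+1$ arcs, does not have three pairwise disjoint factor of iid dijoins.
\item The digraph $\vec L_m$ has a deterministic invariant fractional dijoin of size $1/m$. Every factor of iid set of arcs that meets all finite dicuts has size at least $1/2$.
\end{enumerate}
\end{thm}

\begin{proof}
Replacing $u_0,\dots,u_{N-1}$ by the prefixes of $w$ that end in these letters is a sequence of Nielsen moves. So the $N$ elements $a_{i,j}$ are part of a free basis, and Lemma~\ref{lem:entropy} applies with $g_{i,j}=a_{i,j}^{-1}$. If $\xi(y)$ is a factor of iid color of the arc $(y,yw)$, then $\nu_i$ is the joint law of the colors of the $m$ arcs labeled $w$ in $C(1,i)$.

Suppose that there are at most three colors. The constant tuples have $\pi^{\otimes m}$-measure at least $3^{1-m}$. If they had measure zero under every $\nu_i$, then \eqref{eq:zero} would give $4^m3^{1-m}\le\log3$, which is false. So for some $i$, with positive probability, these $m$ arcs have the same color.

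For (1), color an arc according to whether the given orientation agrees with $\vec L_m$ on it. For (2), color it by the dijoin that contains it, using the first color if there is none. A dicut $C(1,i)$ whose arcs labeled $w$ all have one color meets at most two of the dijoins.

For (3), Lemma~\ref{lem:L} shows that weight $1/m$ on the arcs labeled $w$ is a fractional dijoin. Let $W$ be a factor of iid set of arcs that meets all finite dicuts, and color arcs by membership in $W$. Let $\alpha:=\Prob((1,w)\notin W)$. If $\alpha\le1/2$, we are done, so assume $\alpha>1/2$. Let $b_i$ be the probability that $W$ contains no arc of $C(1,i)$ labeled $w$. On that event $(1,t_i)\in W$. Lemma~\ref{lem:entropy} and \eqref{eq:pinsker} give $2\sum_i(b_i-\alpha^m)^2\le\log2$. By the Cauchy--Schwarz inequality, the size of $W$ is at least
\[
\sum_{i=1}^db_i\ge d\alpha^m-\sqrt{\frac{d\log2}2}\ge2^m\Big(1-\sqrt{\frac{\log2}2}\,\Big)>\frac12.\qedhere
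\]
\end{proof}

The graphs $L_m$ have infinitely many ends, while the obstruction in the one-ended graphs $G_{p,q}$ uses infinite cuts. Our examples leave the remaining combination open.

\begin{ques}
Given $k\ge2$, does every one-ended graphing of sufficiently large edge-connectivity have a measurable orientation with at least $k$ arcs in each direction across every finite cut of almost every component?
\end{ques}

\begin{thebibliography}{BHT21a}

\bibitem[AKL14]{AKL14} O.~Angel, A.~S.~Kechris and R.~Lyons, \emph{Random orderings and unique ergodicity of automorphism groups}, J. Eur. Math. Soc. \textbf{16} (2014), 2059--2095.

\bibitem[AMM26]{AMM26} A.~Assem, M.~A.~Mahmoud and B.~Miraftab, \emph{Nash-Williams' orientation theorems for infinite graphs}, arXiv:2611.33366.

\bibitem[BGH19]{BGH19} \'A.~Backhausz, B.~Gerencs\'er and V.~Harangi, \emph{Entropy inequalities for factors of IID}, Groups Geom. Dyn. \textbf{13} (2019), 389--414.

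\bibitem[BHT21a]{BHT21a} F.~Bencs, A.~Hru\v{s}kov\'a and L.~M.~T\'oth, \emph{Factor-of-iid Schreier decorations of lattices in Euclidean spaces}, arXiv:2101.12577.

\bibitem[BHT21b]{BHT21b} F.~Bencs, A.~Hru\v{s}kov\'a and L.~M.~T\'oth, \emph{Factor-of-iid balanced orientation of non-amenable graphs}, arXiv:2106.12530.

\bibitem[Ber19]{Ber19} A.~Bernshteyn, \emph{Measurable versions of the Lov\'asz Local Lemma}, Adv. Math. \textbf{353} (2019), 153--223.

\bibitem[BBW26]{BBW26} A.~Bernshteyn, M.~Bowen and F.~Weilacher, \emph{Measurable matchings in unbalanced graphs}, arXiv:2606.11558.

\bibitem[Bol81]{Bol81} B.~Bollob\'as, \emph{The independence ratio of regular graphs}, Proc. Amer. Math. Soc. \textbf{83} (1981), 433--436.

\bibitem[Bow10]{Bow10} L.~Bowen, \emph{The ergodic theory of free group actions: entropy and the $f$-invariant}, Groups Geom. Dyn. \textbf{4} (2010), 419--432.

\bibitem[CLR24]{CLR24} G.~Cornu\'ejols, S.~Liu and R.~Ravi, \emph{Approximately packing dijoins via nowhere-zero flows}, Integer Programming and Combinatorial Optimization (IPCO 2024), Springer, 2024.

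\bibitem[EG77]{EG77} J.~Edmonds and R.~Giles, \emph{A min-max relation for submodular functions on graphs}, Ann. Discrete Math. \textbf{1} (1977), 185--204.

\bibitem[Fra96]{Fra96} A.~Frank, \emph{Orientations of graphs and submodular flows}, Congr. Numer. \textbf{113} (1996), 111--142.

\bibitem[KM04]{KM04} A.~S.~Kechris and B.~D.~Miller, \emph{Topics in Orbit Equivalence}, Lecture Notes in Math. 1852, Springer, 2004.

\bibitem[KST99]{KST99} A.~S.~Kechris, S.~Solecki and S.~Todorcevic, \emph{Borel chromatic numbers}, Adv. Math. \textbf{141} (1999), 1--44.

\bibitem[Kun21]{Kun21} G.~Kun, \emph{The measurable Hall theorem fails for treeings}, arXiv:2106.02013.

\bibitem[KT25]{KT25} G.~Kun and L.~M.~T\'oth, \emph{Graphings with few circulations}, arXiv:2512.17071.

\bibitem[Lov21]{Lov21} L.~Lov\'asz, \emph{Flows on measurable spaces}, Geom. Funct. Anal. \textbf{31} (2021), 402--437.

\bibitem[LY78]{LY78} C.~L.~Lucchesi and D.~H.~Younger, \emph{A minimax theorem for directed graphs}, J. London Math. Soc. (2) \textbf{17} (1978), 369--374.

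\bibitem[MT10]{MT10} R.~A.~Moser and G.~Tardos, \emph{A constructive proof of the general Lov\'asz Local Lemma}, J. ACM \textbf{57} (2010), Article 11.

\bibitem[NW60]{NW60} C.~St.~J.~A.~Nash-Williams, \emph{On orientations, connectivity and odd-vertex-pairings in finite graphs}, Canad. J. Math. \textbf{12} (1960), 555--567.

\bibitem[NR78]{NR78} J.~Ne\v{s}et\v{r}il and V.~R\"odl, \emph{On a probabilistic graph-theoretical method}, Proc. Amer. Math. Soc. \textbf{72} (1978), 417--421.

\bibitem[Rob39]{Rob39} H.~E.~Robbins, \emph{A theorem on graphs, with an application to a problem of traffic control}, Amer. Math. Monthly \textbf{46} (1939), 281--283.

\bibitem[Tho16]{Tho16} C.~Thomassen, \emph{Orientations of infinite graphs with prescribed edge-connectivity}, Combinatorica \textbf{36} (2016), 601--621.

\bibitem[YZZ26]{YZZ26} J.~Yu, J.~Zhang and M.~Zhou, \emph{Submodular flows and extreme flows on measurable spaces}, arXiv:2606.01684.

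\end{thebibliography}

\end{document}
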